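# Which count bonus explores fastest? Tight rates for reward-free exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based exploration pays the agent a bonus $b(n)$ for a state-action pair that it has tried $n$ times. For reward-free exploration, Ménard et al. (2020) obtained a better upper bound with $1/n$ than was known for the customary $1/\sqrt n$. A comparison of upper bounds does not show that the bonus is responsible. We prove that it is.

For every $\alpha>0$ we determine the sample complexity of the bonus $n^{-\alpha}$, up to logarithms, when the problem parameters are polynomially related. There are three phases, with transitions at $\alpha=1/2$ and $\alpha=1$. The bonus $1/\sqrt n$ loses exactly one factor of the horizon $H$, and the entropy bonus $-\log n$ needs $e^{\Omega(H)}$ episodes. Among all fixed decreasing functions, a bonus attains the minimax rate up to subpolynomial factors if and only if it is a constant plus $n^{-1+o(1)}$. The lower bounds concern the collected data, so no stopping rule, estimator or planner can avoid them.

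## 1 Introduction

An agent that receives no reward must decide for itself where to go. A common solution is to plan with an intrinsic reward that decreases with the number of visits. Designing such an agent comes down to choosing one function, the bonus. We study how this choice determines the cost of exploring an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$.

**Reward-free exploration.** In the problem of Jin et al. (2020), the agent explores without rewards and must then return an $\varepsilon$-optimal policy for every reward function. RF-UCRL (Kaufmann et al., 2021) uses a bonus of order $1/\sqrt n$ and needs at most $\widetilde O(H^4S^2A/\varepsilon^2)$ episodes. RF-Express (Ménard et al., 2020) uses a bonus of order $1/n$ and needs at most $\widetilde O(T_\star)$, where
$$T_\star=H^3S^2A/\varepsilon^2 .$$
Ridel and Cohen (2026) proved that every algorithm needs $\Omega(T_\star)$ episodes. The minimax rate is thus known. It remained possible, however, that $1/\sqrt n$ collects equally good data and had only been analyzed less sharply.

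**Count bonuses.** The choice $1/\sqrt n$ comes from confidence intervals (Strehl and Littman, 2008) and is standard in practice (Bellemare et al., 2016). When the bonus is added to an external reward, a faster decay can destroy PAC guarantees (Kolter and Ng, 2009).

Without rewards, following a bonus is a greedy ascent on a concave function of the counts. The bonus $-\log n$ corresponds to visitation entropy (Hazan et al., 2019; Tiapkin et al., 2023). Powers correspond to Rényi entropies (Zhang et al., 2021), and Gu et al. (2026) study a related family of coverage objectives. The bonus $1/n$ corresponds to the log-barrier used by Li et al. (2023) and Ridel and Cohen (2026), and to the sequential design of Wynn (1970). To our knowledge, no bonus other than $1/n$ had matching upper and lower bounds for reward-free exploration.

**Contributions.**

- We give the sample complexity of every power bonus (Theorem 1 and Table 1).
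- We characterize the bonuses that attain the minimax rate (Theorem 2).
- We show that the $H^4$ bound for RF-UCRL is tight, and that the entropy bonus is exponentially slow (Proposition 1).
- The upper bounds use a chaining argument over time. It shows that when $S\ge H$, only $\widetilde O(H^2S/\varepsilon^2)$ samples per step, state and action are needed to plan for all rewards (Lemma 1).

| Bonus | Previously known | This work |
|---|---|---|
| $-\log n$ | $\ge T_\star$ | $\ge e^{H/20}$, if $S\ge H^2$ |
| $n^{-\alpha}$, $\alpha\le 1/2$ | $\ge T_\star$ | $S^2A\,(H^2/\varepsilon)^{1/\alpha}$ |
| $1/\sqrt n$ | between $T_\star$ and $HT_\star$ | $H^4S^2A/\varepsilon^2$ |
| $n^{-\alpha}$, $1/2\le\alpha\le1$ | $\ge T_\star$ | $H^{2+1/\alpha}S^2A/\varepsilon^2$ |
| $1/n$ | $T_\star$ | $T_\star$, the only optimal decay |
| $n^{-\alpha}$, $\alpha\ge1$ | $\ge T_\star$ | $H^{4-1/\alpha}S^2A/\varepsilon^{3-1/\alpha}$ |

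*Table 1: Episodes needed for reward-free exploration, omitting logarithms. The earlier upper bounds are those of RF-UCRL and RF-Express.*

**Remark 1 (scope).** We study agents that plan exactly and greedily with a bonus that does not change between episodes. Our matching bounds assume $S\ge H$ and polynomially related parameters. We do not optimize logarithmic factors.

## 2 Setting

**Learning problem.** Episodes start at a fixed state $s_1$. A *triple* $x=(h,s,a)$ consists of a step, a state and an action, and $p_x$ is its unknown next-state law. We write $p_xf=\sum_{s'}p_x(s')f(s')$. For a reward function $r$ with values in $[0,1]$, $V_h^\pi$ and $V_h^\star$ are the usual value functions. A policy is $\varepsilon$-optimal if $V_1^\star(s_1)-V_1^\pi(s_1)\le\varepsilon$. Throughout, $\rho=H/\varepsilon$, so that $T_\star=HS^2A\rho^2$.

**Empirical MDP.** After $t$ episodes, $n^t(x)$ is the number of visits to $x$ and $\hat p_x^t$ is the empirical next-state law. An untried triple leads to a fictitious absorbing state, whose counts and external rewards are zero.

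**Count-based exploration.** A *bonus* is a strictly decreasing function $b:[0,\infty)\to\mathbb R$. Set $W^t_{H+1}=0$ and
$$W_h^t(s,a)=b(n^t(x))+\hat p_x^tW^t_{h+1},\qquad W_h^t(s)=\max_aW_h^t(s,a).$$

> **Sampling rule:** in episode $t+1$, play $\pi_h^{t+1}(s)\in\arg\max_aW_h^t(s,a)$.

An untried action has the largest possible value, $(H-h+1)b(0)$. Adding a constant to $b$ does not change the rule. Ties may be broken using the history and independent randomness, and all our results hold for every way of doing so.

**Definition 1.** A *planner* maps the exploration data, a random seed and a reward function to a policy, which may be randomized and history dependent. It *succeeds* if its policy is $\varepsilon$-optimal for all reward functions simultaneously. The sample complexity $\mathcal T(b)$ is the least $T$ for which some planner, given $T$ episodes of the sampling rule, succeeds with probability at least $3/4$ in every MDP.

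**Parameter range.** For a fixed integer $k\ge1$, *range $k$* is
$$H\le S\le H^k,\qquad 2\le A\le H^k,\qquad H^{-k}\le\varepsilon\le1 .$$
Statements about this range hold for all sufficiently large $H$. The threshold on $H$, and the constants in $\lesssim$ and $\asymp$, may depend on $k$ and on the exponent $\alpha$. We write $X\gg X'$ if $X/X'\to\infty$ with $H$. The letter $C$ denotes large absolute constants.

## 3 The sample complexity of count bonuses

### 3.1 Main results

Define
$$T_\alpha=T_\star\cdot\begin{cases}H^{1/\alpha-1}\rho^{1/\alpha-2}&0<\alpha\le1/2,\\ H^{1/\alpha-1}&1/2\le\alpha\le1,\\ \rho^{1-1/\alpha}&\alpha\ge1.\end{cases}$$

**Theorem 1.** *Fix $\alpha>0$ and let $b(n)=(n+c)^{-\alpha}$. In range $k$:*

1. *For every offset $c>0$, which may depend on $H,S,A,\varepsilon$, we have $\mathcal T(b)\ge T_\alpha/\log^7H$.*
2. *For $c=S\rho^{\max(0,\,2-1/\alpha)}$, we have $\mathcal T(b)\le T_\alpha(\log H)^{O(1)}$.*

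Now let $b$ be any fixed bonus. Call it *rate-optimal* if there is a polynomially bounded offset $c(H,S,A)\ge0$ such that, for every $k$ and every $\gamma>0$, we have $\mathcal T(b(\cdot+c))\le H^\gamma T_\star$ in range $k$ for all large $H$.

**Theorem 2.** *A bonus is rate-optimal if and only if it has a finite limit $b_\infty$ and*
$$b(n)=b_\infty+n^{-1+o(1)} .$$
*The offset $c=HS$ then works. The bonus $1/(n+HS)$ has sample complexity at most $T_\star(\log H)^{O(1)}$.*

RF-UCRL modifies the sampling rule by weighting and truncating the values. It is greedy for
$$W_h^t(s,a)=\min\big\{H-h,\ (H-h)\,b(n^t(x))+\hat p^t_xW^t_{h+1}\big\},\tag{1}$$
where $b(0)=\infty$ and $b(n)^2=\frac2n\big[\log\frac{2SAH}\delta+(S-1)\log\big(e(1+\frac n{S-1})\big)\big]$.

**Proposition 1.** *In range $k$:*

1. *If $S\ge H^2$, then $\mathcal T(-\log(\cdot+c))\ge e^{H/20}$ for every $c>0$.*
2. *If $\varepsilon\le1/H$ and $\delta$ is fixed, then the sampling rule (1) has sample complexity at least $HT_\star/\log^3H$.*

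### 3.2 Criteria for an arbitrary bonus

We first give a sufficient condition. Let $b>0$, and fix $\delta\in(0,1)$ and a budget $T=mSA$ with $m$ an integer. Put
$$\iota=\log\frac{8eHSAT}{\varepsilon\delta},\qquad n_\star=\lceil C\iota^3S\rho^2\rceil,\qquad \bar b(m)=\frac1m\sum_{i=0}^{m-1}b(i),$$
$$\operatorname{err}(n)=\min\{1,\sqrt{2S\iota/n}\},\qquad \mu=\min_{0\le n<n_\star}\frac{b(n)}{\operatorname{err}(n)} .$$

> **Stopping rule:** $\tau=\inf\{t:W_1^t(s_1)\le\mu/(8\rho)\}$.
>
> **Prediction rule:** given $r$, return an optimal policy of $(\hat p^\tau,r)$.

**Theorem 3.** *Let $2\le H\le S$ and $\varepsilon\le1$. Suppose that*
$$C\iota^4H\rho\Big(\bar b(m)+\frac{HS\,b(0)}m\Big)\le\min_{0\le n\le n_\star}b(n)\sqrt{1+n/S}.\tag{2}$$
*Then with probability at least $1-\delta$, we have $\tau<T$ and the prediction rule succeeds.*

The proof uses the next lemma. We attach to each triple an independent list of i.i.d. next states, which its visits read in order.

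**Lemma 1.** *Let $2\le H\le S$ and $\varepsilon\le1$. With probability at least $1-2\delta/3$, the following holds for every kernel $p^\circ$ in which each row $p_x^\circ$ is either $p_x$ or the empirical law of the first $n(x)\in[n_\star,T]$ entries of its list. For every $r$, every deterministic Markov policy that is $\varepsilon/4$-optimal in $(p^\circ,r)$ is $\varepsilon$-optimal in $(p,r)$.*

In particular, with a generative model, $\widetilde O(T_\star)$ *transitions* suffice. An online agent needs that many *episodes*.

The next theorem gives an obstruction.

**Theorem 4.** *In range $k$, let $b$ be any bonus and let $T\ge2$ satisfy $\log T\le S/\log^2H$. Let $q\in(0,1]$ and let $n$ be a real number with*
$$\frac{C\log(SA)}q\le n\le\frac{S\rho^2}{C\log T}.$$
*Suppose that*
$$b(n)-b(2u)<\frac{qH}8\big(b(qu)-b(2u)\big)\quad\text{for all } u\in\Big[n,\frac{CT\log T}{SA}\Big].\tag{3}$$
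*Then $\mathcal T(b)>T$.*

### 3.3 Proof sketch

This subsection is informal. Complete proofs are in the appendix.

**Why $1/n$?** An easily reached action that matters must be tried about $n_\star$ times. It may offer only one step of novelty, worth $b(n_\star)$. It competes with detours that offer $H$ steps of novelty with probability $q$, and such a detour is still worth about $qHb(qm)$ when the budget runs out.

The minimax budget is $m\approx Hn_\star$. With $j=qm$, the action wins against all detours only if
$$n_\star b(n_\star)\gtrsim j\,b(j)\qquad\text{for all } j\le Hn_\star .$$
A slowly decaying bonus violates this at large $j$, and a quickly decaying one violates it at small $j$. The condition can hold at all accuracies and horizons only if $nb(n)$ is essentially constant.

**The transition at $1/2$.** An action reachable with probability $w$ needs about $w^2n_\star$ tries. With $\alpha\le1$ and the budget that suffices for $w=1$, it may receive only $w^{1/\alpha}n_\star$. For $\alpha<1/2$, rare actions are therefore the bottleneck. We realize this worst case with a cascade of detours.

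**Chaining over time.** An optimal value function is determined, up to an error $M$, by its values $M$ steps later. At precision $M$, a whole block of $M$ steps therefore has only $O(S)$ degrees of freedom. Lemma 1 pays for the dimension $S$ once per block.

## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bellemare, Srinivasan, Ostrovski, Schaul, Saxton, Munos (2016). Unifying count-based exploration and intrinsic motivation. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gu, Mitra, Javidi (2026). From relative entropy to minimax: a unified framework for coverage in MDPs. arXiv:2601.11890.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
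- Jonsson, Kaufmann, Ménard, Domingues, Leurent, Valko (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.
- Kaufmann, Ménard, Domingues, Jonsson, Leurent, Valko (2021). Adaptive reward-free exploration. *ALT*.
- Kolter, Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Li, Yan, Chen, Fan (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko (2020). Fast active learning for pure exploration in reinforcement learning. arXiv:2007.13442.
- Ridel, Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Strehl, Littman (2008). An analysis of model-based interval estimation for Markov decision processes. *JCSS*.
- Tiapkin et al. (2023). Fast rates for maximum entropy exploration. *ICML*.
- Wynn (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*.
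- Zhang, Cai, Huang, Li (2021). Exploration by maximizing Rényi entropy for reward-free RL framework. *AAAI*.

# Appendix

## A Concentration events and a technical lemma

Write $\mathsf h^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. Recall that $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\min(2,\mathrm{KL})$.

**(A1)** Jonsson et al. (2020, Proposition 1) show that the empirical laws $\hat p_n$ of a distribution on $S$ points satisfy, with probability at least $1-\delta'$ and for all $n\ge1$,
$$n\,\mathrm{KL}(\hat p_n,p)\le\log(1/\delta')+(S-1)\log\big(e(1+n/(S-1))\big).$$
By a union bound, with probability at least $1-\delta/3$, every empirical row built from $n\le T$ samples has
$$\mathsf h^2\le\frac{4S\iota}{n+1},\qquad \mathrm{TV}\le\operatorname{err}(n).$$

**(A2)** Let $X_i\in[0,1]$ be adapted, with conditional means $P_i$. Each of the inequalities
$$\sum X_i\ge\tfrac12\sum P_i-z,\qquad \sum X_i\le2\sum P_i+z$$
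holds at all times with probability at least $1-e^{-z}$. This is Ville's inequality for the supermartingales $\exp\sum(P_i/2-X_i)$ and $\exp\sum(X_i-2P_i)$.

The next lemma is a form of the standard Hellinger change of measure (see Foster et al., 2021).

**Lemma 2.** *Fix a deterministic Markov policy and two kernels $p,p'$. Let $R_h$ be its value function under $p$ for a nonnegative reward $f$, and suppose that $R_h\le M$ for all $h$. Then, with $\mathbb E'$ the expectation under $p'$,*
$$R_1(s_1)\le\mathbb E'\sum_h\big[2f(x_h)+10M\,\mathsf h^2(p_{x_h},p'_{x_h})\big].$$

*Proof.* Let $x=(h,s,a)$ be chosen by the policy. Let $z$ and $\sigma^2$ be the mean and variance of $R_{h+1}$ under $p'_x$. Apply the identity
$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$$
to $R_{h+1}-z$. By Cauchy–Schwarz,
$$R_h(s)\le z+f(x)+2\sigma\mathsf h+M\mathsf h^2\le z+f(x)+\frac{\sigma^2}{4M}+5M\mathsf h^2 .$$
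The function $\chi(y)=y+y^2/(2M)$ is increasing and $2$-Lipschitz on $[0,M]$, and $p'_x\chi(R_{h+1})=\chi(z)+\sigma^2/(2M)$. Hence
$$\chi(R_h(s))\le p_x'\chi(R_{h+1})+2f(x)+10M\mathsf h^2 .$$
Unroll this inequality and use $y\le\chi(y)$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 1

Let $J=\lceil\log_2H\rceil$, $\zeta=\varepsilon/(200HJ)$ and $\xi_x(f)=(p_x^\circ-p_x)f$. Taking $C$ large makes $n_\star\zeta^2$ exceed any given multiple of $S\iota$. On (A1), every row then satisfies
$$\mathrm{TV}(p^\circ_x,p_x)\le\mathsf h(p_x^\circ,p_x)\le\zeta\le1/H.\tag{4}$$
Let $(\mathcal B_hf)(s)=\max_ap_{(h,s,a)}f$ be the Bellman operator without rewards. It is monotone and commutes with adding constants.

**Step 1: Concentration along paths.** A *block* is a set $I=\{j-M,\dots,j-1\}$ of consecutive steps, with $j\le H$. Take $F_j,F_j'\in[0,H]^S$ with $0\le F_j-F'_j\le M$. For $h\in I$ set $F_h=\mathcal B_hF_{h+1}$ and $F'_h=\mathcal B_hF'_{h+1}$. Then $D_h=F_h-F_h'$ has values in $[0,M]$.

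We claim that with probability at least $1-\delta/3$, for all such choices, all $p^\circ$ and all triples $(x_h)_{h\in I}$, one per step,
$$\sum_{h\in I}|\xi_{x_h}(D_{h+1})|\le2\zeta M+\frac\zeta M\sum_{h\in I}\operatorname{Var}_{p_{x_h}}(D_{h+1}).\tag{5}$$

First fix the block, $F_j$ and $F_j'$. Fix also the steps at which the row is empirical, and a triple, a sample size and a sign for each of those steps. For a row built from $n\ge n_\star$ samples, put
$$Z=\pm\frac\zeta M\xi_{x_h}(D_{h+1})-\frac{\zeta^2}{M^2}\operatorname{Var}_{p_{x_h}}(D_{h+1}).$$
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{nZ}\le1$, and Jensen's inequality gives $\mathbb Ee^{n_\star Z}\le1$. Different steps use independent lists, so $\sum Z\le\zeta^2$ except with probability $e^{-n_\star\zeta^2}$.

Now restrict $F_j,F_j'$ to multiples of $1/N$, where $N=\lceil3H/\zeta\rceil$. There are at most
$$H^2(HN+1)^{2S}(2SAT+1)^H=e^{O(S\iota)}$$
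choices in total, since $H\le S$. A union bound gives (5) on this grid, with $\zeta M$ in place of $2\zeta M$.

Rounding $F_j,F_j'$ down to the grid preserves their constraints and changes each $D_h$ by at most $1/N$. It changes the two sides of (5) by at most $3H/N\le\zeta M$ in total. This proves the claim.

**Step 2: Decomposition into scales.** Fix $r$ and write $V=V^\star$. Call $h$ an *$l$-cut* if $2^l$ divides $h-1$ or if $h=H+1$. Set $U_h^l=V_h$ at $l$-cuts and $U_h^l=\mathcal B_hU^l_{h+1}$ elsewhere. Then $U^0=V$, and $U^J_h=0$ for $h\ge2$. Thus
$$V_{h+1}=\sum_{l=0}^{J-1}\big(U_{h+1}^l-U_{h+1}^{l+1}\big).$$

Fix $l$ and let $M=2^l$. The $l$-th term vanishes unless $h$ lies in a block $\{j-M,\dots,j-1\}$, where $j\le H$ is an $l$-cut but not an $(l+1)$-cut. These blocks are disjoint. On such a block the term equals $D_{h+1}$, for $F_j=V_j$ and $F_j'=U_j^{l+1}$. We have $0\le F_j-F_j'\le M$, because $U^{l+1}_j$ omits the rewards of at most $M$ steps.

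**Step 3: Total variance in a block.** We use the telescoping argument behind the law of total variance (Azar et al., 2013). Let
$$\Delta(x)=V_h(s)-r(x)-p_xV_{h+1}\ge0,\qquad \Gamma(x)=F_h(s)-p_xF_{h+1}\ge0 .$$
Fix a policy $\pi$ and let $\mathbb E^\circ$ be its expectation under $p^\circ$. Put $G_I=\mathbb E^\circ\sum_{h\in I}\Delta(x_h)$, and let $G_\pi$ be the same sum over all steps.

The function $B_h=V_h-F_h$ has values in $[0,M]$, and $B_j=0$. By (4),
$$\Gamma(x)=\Delta(x)+r(x)+p_xB_{h+1}-B_h(s)\le\Delta(x)+2+p^\circ_xB_{h+1}-B_h(s).$$
Hence $\mathbb E^\circ\sum_{h\in I}\Gamma(x_h)\le G_I+2M$.

Since $F'_h(s)\ge p_xF'_{h+1}$, we have $D_h(s)-p_xD_{h+1}\le\Gamma(x)$. Using (4) again,
$$\operatorname{Var}_{p_x}(D_{h+1})\le p_x^\circ D_{h+1}^2-D_h(s)^2+\frac{M^2}H+2M\Gamma(x).$$
The expected sum of these variances over $I$ is therefore at most $6M^2+2MG_I$. The expectation of the left side of (5) is then at most $\zeta(8M+2G_I)$. Summing over blocks and scales gives
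$$\mathbb E^\circ\sum_h|\xi_{x_h}(V_{h+1})|\le J\zeta(8H+2G_\pi)\le\frac\varepsilon{25}+\frac{G_\pi}{100}.$$

**Step 4: Conclusion.** The value of $\pi$ under $p^\circ$ is
$$V_1(s_1)-G_\pi+\mathbb E^\circ\sum_h\xi_{x_h}(V_{h+1}).$$
A policy greedy for $V$ has $G_\pi=0$. So any $\varepsilon/4$-optimal policy of $p^\circ$ satisfies $0.99\,G_\pi\le\varepsilon/4+2\varepsilon/25$, that is, $G_\pi\le\varepsilon/3$.

The function $V-V^\pi$ is the value of $\pi$ under $p$ for the reward $\Delta$. Lemma 2 and (4) bound it at $s_1$ by $2G_\pi+10H^2\zeta^2\le\varepsilon$. ∎

### B.2 Proof of Theorem 3

As in Ménard et al. (2020), we certify accuracy in the empirical MDP and then sum the bonuses over time. We work on (A1) and the event of Lemma 1.

**Step 1: Correctness.** Suppose that $\tau<T$. Let $p^\circ_x=\hat p_x^\tau$ if $n^\tau(x)\ge n_\star$, and $p^\circ_x=p_x$ otherwise. By the definition of $\mu$,
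$$\mathrm{TV}(\hat p_x^\tau,p_x^\circ)\le b(n^\tau(x))/\mu .$$
Couple the two MDPs until they first differ. For every policy and reward function, the two values differ by at most $HW_1^\tau(s_1)/\mu\le\varepsilon/8$. The predicted policy is thus $\varepsilon/4$-optimal for $p^\circ$, and Lemma 1 applies.

**Step 2: Stopping time.** Put
$$\phi(n)=2b(n)+\frac{40HS\iota\,b(0)}{n+1}.$$
Lemma 2 with $M=Hb(0)$ bounds $W_1^t(s_1)$ by the conditional expectation of $\sum_h\phi(n^t(x_h))$ in episode $t+1$.

Since $\phi$ decreases, the realized total over $T=mSA$ episodes is largest when the visits at each step are spread evenly. It is therefore at most $TH\bar\phi(m)$. By (A2), with probability at least $1-\delta/3$,
$$\sum_{t<T}W^t_1(s_1)\le2TH\bar\phi(m)+2\iota H\phi(0)\le4\iota TH\bar\phi(m).$$
Consequently
$$\min_{t<T}W_1^t(s_1)\le160\,\iota^3H\big(\bar b(m)+HSb(0)/m\big).$$
The right side of (2) is at most $2\sqrt\iota\,\mu$, so (2) implies $\tau<T$. ∎

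### B.3 Upper bounds in Theorems 1 and 2

In this subsection, inequalities omit powers of $\log H$.

For Theorem 1(2), we first check that the right side of (2) is $\gtrsim b(0)$. This is immediate when $\alpha\le1/2$ and $c=S$. When $\alpha\ge1/2$, it is immediate for $n\le c$, while for $c\le n\le n_\star$,
$$b(n)\sqrt{n/S}\gtrsim(S\rho^2)^{1/2-\alpha}S^{-1/2}=c^{-\alpha}.$$
Also $\bar b(m)\lesssim b(0)(c/m)^{\min(\alpha,1)}$. So (2) holds once
$$m\gtrsim c(H\rho)^{1/\min(\alpha,1)}=\frac{T_\alpha}{SA}\qquad\text{and}\qquad m\gtrsim H^2S\rho .$$
The first condition implies the second, because $T_\alpha\ge T_\star$ and $\rho\ge H$.

For $b(n)=1/(n+HS)$, the left side of (2) is $\lesssim H\rho/m$ and the right side is $\gtrsim1/(S\rho)$. Thus $m\asymp HS\rho^2$ suffices.

If $b(n)-b_\infty=n^{-1+o(1)}$, then $b(n+HS)-b_\infty$ is within a factor $H^{o(1)}$ of $1/(n+HS)$, uniformly for $n\le H^{O(1)}$. The same computation proves that $b$ is rate-optimal. ∎

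## C Proofs of the lower bounds

### C.1 The hard MDPs

We work in range $k$, with a budget $T$ such that $\log T\le S/\log^2H$. The construction has parameters $L\in\{0,\dots,k+1\}$, $q\in(0,1]$, $\theta\in[1/H,1]$ and $\eta\in(0,1/2]$. Let $Y$ be the largest power of two not exceeding $S/(2L+5)$, and set
$$\ell=\lceil\log_2T\rceil+1,\qquad d=\Big\lfloor\frac Y{512\ell}\Big\rfloor,\qquad\omega=\lceil\log(100SA)\rceil .$$
Note that $d\gg\log H$.

A *room* is an absorbing state. There are three kinds of rooms: $2d$ *sinks* labeled $(j,\pm)$, a *lobby* of $Y$ rooms, and *playgrounds* $P_0,\dots,P_L$ of $Y$ rooms each. Moving to a set of rooms means moving to a uniformly random member of it. There are also $Y$ *lanes*, each consisting of states called *gates* $0,\dots,L$.

From $s_1$, every action leads with probability $1/2$ to the sinks, and otherwise to the root of a deterministic binary tree. In this tree the agent selects a lane and arrives at its gate $0$.

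At each gate, $\lceil A/2\rceil$ actions are *detours* and the others are *forward* actions.

- A detour at gate $0$ leads to $P_0$ with probability $q$, and otherwise to the lobby.
- A detour at gate $i\ge1$ leads to $P_i$.
- A forward action at gate $i<L$ leads to the next gate of the lane with probability $\theta$, and otherwise to the sinks.
- A forward action $x$ at gate $L$ is a *target*. It has a sign vector $\sigma_x\in\{\pm1\}^d$, and leads to sink $(j,\pm)$ with probability $(1\pm\eta\sigma_{x,j})/(2d)$.

This uses at most $S$ states. For large $H$, every episode spends its last $\lceil H/2\rceil$ steps in a room. The tree and the nearly uniform targets follow Jin et al. (2020). The rest of the construction serves to keep the agent away from the targets.

### C.2 One neglected target defeats every planner

**Lemma 3.** *Suppose that $\rho\eta\theta^L\ge128$ and $n\eta^2\le d/128$. Consider any sampling rule. Suppose that for every choice of signs, with probability at least $0.96$, some target is tried at most $2n$ times in $T$ episodes. Then no planner succeeds with probability $3/4$ for every choice of signs.*

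*Proof.* **Step 1: A planner gives a test.** For $\nu\in\{\pm1\}^d$, define a reward $r^\nu$ that is paid only in the last $H'=\lceil H/2\rceil$ steps. It equals $(1\pm\nu_j)/2$ in sink $(j,\pm)$. It equals $1/2+\eta/4$ in the rooms reached by detours at gate $L$, and $1/2$ in the other rooms.

Let $\varphi(\nu)$ be the probability that the planner's policy for $r^\nu$ plays a target. Given the data and the seed, this number does not depend on the true signs. Gate $L$ can be reached with probability at most $w=\theta^L/2$, and this is attained in any chosen lane. Relative to the baseline $H'/2$, a detour at gate $L$ earns $H'\eta/4$, and a target $x$ earns $H'\eta\langle\sigma_x,\nu\rangle/(2d)$.

If $\nu=\sigma_x$ for some $x$, the planner's loss is therefore at least $H'\eta(w-\varphi(\nu))/4$. If $\langle\sigma_x,\nu\rangle\le d/4$ for all $x$, it is at least $H'\eta\varphi(\nu)/8$. Since $H'\eta w\ge32\varepsilon$, success forces $\varphi(\nu)>w/2$ in the first case and $\varphi(\nu)<w/2$ in the second.

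**Step 2: A posterior sample defeats the test.** Draw all signs independently and uniformly. For each target $x$ and each $i\ge0$, draw $\sigma'_{x,i}$ from the posterior of $\sigma_x$ given the first $i$ entries of its list.

For $x'\ne x$, Hoeffding's inequality gives $\mathbb P(\langle\sigma_{x'},\sigma'_{x,i}\rangle>d/4)\le e^{-d/32}$. The same bound would hold for $x'=x$ if the $i$ entries were uniform on the sinks and independent of $\sigma_x$. The likelihood ratio with respect to that law has second moment $(1+\eta^2)^i$. By Cauchy–Schwarz, for $i\le2n$,
$$\mathbb P(\langle\sigma_x,\sigma_{x,i}'\rangle>d/4)\le e^{n\eta^2-d/64}\le e^{-d/128}.$$

Let $X$ be a least-tried target, and put $\sigma'=\sigma'_{X,n^T(X)}$. We have $(2n+1)(SA)^2e^{-d/128}\to0$. By a union bound, with probability at least $0.95$ we have $\langle\sigma_x,\sigma'\rangle\le d/4$ for every $x$.

The likelihood of the data factorizes over targets. Hence $\sigma'$ and $\sigma_X$ have the same conditional law given the data and the seed. By Step 1,
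$$2\,\mathbb P(\text{success})-0.05\le\mathbb P(\varphi(\sigma_X)>w/2)+\mathbb P(\varphi(\sigma')<w/2)\le1 .$$
The success probability, averaged over the signs, is thus below $3/4$. ∎

### C.3 Counts and values

We measure time by $u=u_t=8\ell t/(YA)$. By (A2), with probability at least $0.96$, the following hold for all $t$.

- Each sink has been entered directly from $s_1$ at least $t/(8d)-\omega$ times.
- Each lobby room has been entered at most $2t/Y+\omega$ times, and each room of $P_0$ at most $2qt/Y+\omega$ times.
- After $N$ entries into $P_i$, for $i\ge1$, each of its rooms has between $N/(2Y)-\omega$ and $2N/Y+\omega$ entries.
- A detour at gate $0$ that has been tried at least $4\omega/q$ times leads to $P_0$ with empirical probability at least $q/4$.
- A forward action at a gate $i<L$ that has been tried at least $\omega H$ times leads to the next gate with empirical probability at most $3\theta$.

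We work on this event from now on.

**Quiet lanes.** Call a lane *quiet* if, for every $t\le T$, it has at most $4\ell t/Y=uA/2$ visits in the first $t$ episodes. A quiet lane always exists. Indeed, at each of the $\ell$ times $t_i=\min(2^i,T)$, fewer than $Y/(2\ell)$ lanes have more than $2\ell t_i/Y$ visits, and every $t\ge1$ has some $t_i\in[t,2t)$.

At each gate of a quiet lane, the least-tried detour has count at most $u$.

To verify the hypothesis of Lemma 3 for some $n\ge\omega$, it suffices to prove the following.

> **(N)** In a quiet lane, no target with count at least $n$ is played in an episode $t+1$ with $u_t\ge n$.

Indeed, the earlier episodes visit the lane at most $nA/2+1$ times. They leave one of its $\lfloor A/2\rfloor\ge A/3$ targets with count at most $2n$. By (N), that count never exceeds $2n$.

**Values of rooms.** In a room, all tried actions have the same empirical transition, so the sampling rule plays a least-tried action. After $N$ visits at a given step, the least count is $\lfloor N/A\rfloor$. We call it the *level* of the room at that step.

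Suppose that $u\ge\omega$. Since $t/(8dA)\ge8u$, every sink has level at least $2u$. Every other room has level at most $u$.

Put $g(z)=b(z)-b(2u)$, and call $W_h^t-(H-h+1)b(2u)$ the *excess* of a state or action. We use the following facts.

- A sink has excess at most $0$.
- Any other room, of level $z$, has excess between $Hg(z)/2\ge0$ and $(H-1)g(z)$ at the step when it is entered.
- The excess of a tried action is $g$ of its count, plus the empirical mean of the excess of the next state.

An untried action has strictly larger excess than any tried action. It satisfies all the lower bounds that we prove below for tried detours.

### C.4 Proof of Theorem 4

Take $L=0$ and $\eta=128/\rho$. For large $C$, the assumptions give $n\eta^2\le d/128$, $qn\ge4\omega$ and $u_T\le CT\log T/(SA)$. It remains to prove (N).

Let $u\ge n$. A target with count at least $n$ has excess at most $g(n)$. Let $z\le u$ be the count of the least-tried detour in the quiet lane.

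If $z<n$, this detour has excess at least $g(z)>g(n)$.

If $z\ge n$, it leads to $P_0$ with empirical probability at least $q/4$. The rooms of $P_0$ have level at most $qu$, and $g(z)\ge0$. So its excess is at least $qHg(qu)/8$, which exceeds $g(n)$ by (3).

In both cases the target is not played. ∎

### C.5 Lower bound in Theorem 1

Put $\lambda=\log H$ and $T=\lfloor T_\alpha/\lambda^7\rfloor$. Every value of $u$ considered below is at most some $m\asymp\lambda^{-6}T_\alpha/(SA)$.

For $b(n)=(n+c)^{-\alpha}$ we have, uniformly in $c$,
$$g(z)\gtrsim b(z)\ \text{ if } u\ge c \text{ and } z\le u,\qquad\quad g(u)\gtrsim g(0)\ \text{ if } u\le c.\tag{6}$$
The first bound follows from $b(2u)\le(2/3)^\alpha b(u)$, and the second from the mean value theorem.

For $\alpha\le1$, set $q=1$. For $\alpha>1$, set
$$q=\frac{\lambda^3}{H\rho},\qquad c_\star=\frac{S\rho^{2-1/\alpha}}{\lambda^2}.$$
In the latter case $qH\le1$, $qm+\omega\le c_\star$ and $\omega/q\lesssim c_\star$.

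**Case 1: $1/2\le\alpha\le1$.** Apply Theorem 4 with $n\asymp S\rho^2/\lambda$. If $u\le c$, then (3) follows from (6). If $u\ge c$, its right side is $\gtrsim Hm^{-\alpha}\gg n^{-\alpha}\ge g(n)$.

**Case 2: $\alpha>1$ and $c\le c_\star$.** Use the same $n$, which satisfies $qn\gg\lambda$. Since $qH/8\le1$ and $b>0$, condition (3) follows from $b(n)<qHb(qm)/8$. This holds because
$$qH\,b(qm)\gtrsim\lambda^3\rho^{-1}c_\star^{-\alpha}=\lambda^{3+2\alpha}(S\rho^2)^{-\alpha}\gg n^{-\alpha}.$$

**Case 3: $\alpha<1/2$, or $\alpha>1$ and $c>c_\star$.** Take $\eta=1/2$ and $n=d/32\asymp S/\lambda$. Let $L\ge1$ be the least integer with $H^{-L}\le256/\rho$, and put $\theta=(256/\rho)^{1/L}$. Then $L\le k+1$, $\theta\ge1/H$, and the numerical conditions of Lemma 3 hold.

We construct numbers $\Lambda_i>0$ with the following property.

> **($\mathrm E_i$)** Whenever $u\ge c+\omega$ and $b(2u)\le\Lambda_i$, gate $i$ of every lane has excess at least $\Lambda_i$.

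*Step 1: The first gate.* Suppose that $\alpha<1/2$. Every detour has excess at least $-b(2u)+Hg(u)/2$. By (6), ($\mathrm E_0$) holds with $\Lambda_0\asymp Hb(m)$.

Suppose instead that $\alpha>1$ and $c>c_\star$. A detour with count below $4\omega/q$ has excess at least $b(4\omega/q)-b(2u)$. Any other detour has excess at least $qHb(qm+\omega)/8-2b(2u)$. Both $b(4\omega/q)$ and $b(qm+\omega)$ are $\gtrsim b(0)$. So ($\mathrm E_0$) holds with $\Lambda_0$ a small constant times $qHb(0)$.

In the first situation $b(m)/b(n)\ge(n/m)^\alpha\gg1/(H\rho)$, and in the second $\rho qH=\lambda^3$. In both,
$$\rho\Lambda_0\gg b(n).\tag{7}$$

*Step 2: From one gate to the next.* Assume ($\mathrm E_i$) for some $i<L$. Define $v=v_{i+1}\ge c+\omega H$ by
$$b(v)=\min\Big\{\frac{\Lambda_i}{8\theta H},\ b(c+\omega H)\Big\}.$$

Consider an episode that enters $P_{i+1}$. It plays a forward action at gate $i$ and a detour at gate $i+1$. Suppose that $u\ge v$, that both actions have count at least $v$, and that all rooms of $P_{i+1}$ have level at least $v$.

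Both actions are greedy. So gate $i+1$ has excess at most $Hb(v)$, and gate $i$ has excess at most
$$b(v)+3\theta Hb(v)\le\Lambda_i/2 .$$
Since $b(2u)\le b(v)\le\Lambda_i$, this contradicts ($\mathrm E_i$).

Every entry into $P_{i+1}$ therefore violates one of the three suppositions.

- At most $vYA$ episodes have $u<v$.
- At most $2vYA$ episodes play one of these actions at a count below $v$.
- At most $2Y((v+1)A+\omega)+1\le6vYA$ entries occur while some room of $P_{i+1}$ has level below $v$.

There are thus at most $9vYA$ entries, and the levels in $P_{i+1}$ never exceed $19v$. Every detour at gate $i+1$ then has excess at least $-b(2u)+Hg(\min(19v,u))/2$. By (6), ($\mathrm E_{i+1}$) holds with
$$\Lambda_{i+1}\asymp Hb(v_{i+1})\asymp\min\{\Lambda_i/\theta,\ Hb(c+\omega H)\}.$$

*Step 3: The last gate.* Since $L$ is bounded, the recursion gives
$$Hb(v_L)\gtrsim\min\{\rho\Lambda_0,\ Hb(c+\omega H)\}\gg b(n).$$
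Here we used (7), together with $b(c+\omega H)\gtrsim\lambda^{-2\alpha}b(n)$, which follows from $S\ge H$.

Let $u\ge n$. At gate $L$ of a quiet lane, the least-tried detour has excess at least $Hg(\min(19v_L,u))/2$. By (6), this exceeds $g(0)$ if $u\le c$, and it exceeds $b(n)$ if $u\ge c$. A target with count at least $n$ has excess at most $g(n)\le\min\{g(0),b(n)\}$, so it is not played. This proves (N), and Lemma 3 concludes. ∎

### C.6 Necessity in The Theorem 2 characterization

Suppose that $b$ is rate-optimal. Take $S=H$ and $A=2$, and write $f=b(\cdot+c)$. Fix $K\ge8$ so large that $c\le H^{K/2-1}$ for large $H$, and fix $\gamma\in(0,1/4)$.

For $n\in[H^{K-2},H^{K+1}]$, choose $\varepsilon$ so that $S\rho^2=n\log^2H$. Rate-optimality gives $\mathcal T(f)\le T=\lceil H^{\gamma/2}T_\star\rceil$, so condition (3) must fail. Thus for every $q\in[H/n,1]$, there is $u\in[n,H^{1+\gamma}n]$ with
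$$f(n)-f(2u)\ge\frac{qH}8\big(f(qu)-f(2u)\big).\tag{8}$$

**Step 1: The bonus cannot decay more slowly than $1/n$.** Let
$$R=H^{(1+\gamma)/2},\qquad q=1/R,\qquad Q=qH/8=H^{(1-\gamma)/2}/8 .$$
Then $Q\ge2$ and $qu\le Rn$. If $u\le Rn$, then $qu\le n$, and (8) is impossible because $f(n)>f(2u)$. So $u>Rn$, and (8) yields
$$f(Rn)-f(2Rn)\le\frac2Q\big(f(n)-f(Rn)\big).$$

Given a large real $j$, apply this with $H=\lfloor j^{1/K}\rfloor$ and $n=(j-c)/R$. With $\psi(j)=b(j)-b(3j/2)$, we obtain
$$\psi(j)\le\frac2Q\big(b(j/(2R))-b(j)\big).$$

Let $a=1-3\gamma$, and suppose that $\psi(j')\le M(j')^{-a}$ for $1\le j'\le2j/3$. Summing over the points $j(2/3)^i$ gives $b(j/(2R))-b(j)\le CM(j/R)^{-a}$. Since $R^a/Q\to0$, it follows that $\psi(j)\le Mj^{-a}$ for all $j$ beyond a threshold that does not depend on $M$.

Choose $M$ to cover the values of $j$ below this threshold. By induction, $\psi(j)=O(j^{-a})$. Hence $b$ has a finite limit, and
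$$b(j)-b_\infty=O(j^{-1+3\gamma}).$$

**Step 2: It cannot decay faster.** Subtract $b_\infty$, so that $b>0$. Given a large $n$, take $H=\lfloor n^{1/K}\rfloor$ and $q=H^{-1-\gamma}n^{-1/2}$. Then $qH/8\le1$, $qu\le\sqrt n$ and $c\le\sqrt n$. Inequality (8) gives
$$b(n)\ge f(n)\ge\frac{qH}8f(qu)\ge\frac{H^{-\gamma}}{8\sqrt n}\,b(2\sqrt n).$$
So $F(n)=nb(n)$ satisfies $F(n)\ge n^{-\gamma}F(2\sqrt n)$ for large $n$. We have $n^{-\gamma}(2\sqrt n)^{-3\gamma}\ge n^{-3\gamma}$ for $n\ge64$. Induction therefore gives $F(n)=\Omega(n^{-3\gamma})$.

Since $\gamma$ was arbitrary, $b(n)-b_\infty=n^{-1+o(1)}$. ∎

### C.7 Proof of Proposition 1

**Entropy.** Apply Theorem 4 with $q=1$, $n=H$ and $T=\lfloor e^{H/20}\rfloor$. Since $S\ge H^2$, its conditions on $T$ and $n$ hold, and only values $u\le T$ occur. Condition (3) reads
$$\log\frac{2u+c}{n+c}<\frac H8\log\frac{2u+c}{u+c}.$$
If $u\le c$, the left side is at most $2u/c$ and the right side is at least $Hu/(24c)$. If $u\ge c$, the left side is at most $H/20$ and the right side is at least $(H/8)\log(3/2)>H/20$.

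**RF-UCRL.** Let $\lambda=\log H$. Take $L=0$, $q=1$, $\eta=128/\rho$, $T=\lfloor HT_\star/\lambda^3\rfloor$ and $n=d/(128\eta^2)$. Then $n\asymp S\rho^2/\lambda$ and $u_T\asymp H^2n/\lambda$. The concentration event and the quiet-lane argument of Section C.3 apply to every sampling rule, so it suffices to prove (N).

Put $n_0=\lceil H^2S\lambda^2\rceil$. The bonus in (1) satisfies $b(n_0)=o(1/H)$. For $u\ge n$, it also satisfies $b(2u)\le0.8\,b(u)$ and $b(u)\ge b(n)\sqrt{n/u}$. Since $\varepsilon\le1/H$, we have $n\gg Hn_0$.

Call a visit to a sink *exceptional* if, at some step $h<H$ spent there, the chosen action attains the cap $H-h$. Unrolling (1) from the last such step shows that the visit plays an action with bonus at least $1/H$, hence with count below $n_0$. So each sink has at most $HAn_0$ exceptional visits.

All other visits play a least-tried action at every step $h<H$. After $N$ such choices at a given step, the least count there is at least $N/A-1$. For $u\ge n$, all sink counts at steps $2\le h<H$ are therefore at least
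$$8u-\omega-Hn_0-1\ge2u .$$

Let $h_0$ be the step of the gates, and put $\Omega=\sum_{h>h_0}(H-h)\asymp H^2$. A target with count at least $n$ has value at most $Hb(n)+\Omega\,b(2u)$.

Each playground room has, at each step, an action with count at most $u$. Since $Hb(u)<1$, backward induction in (1) shows that every detour has value at least $\Omega\,b(u)$. Finally,
$$\Omega\big(b(u)-b(2u)\big)\gtrsim H^2b(n)\sqrt{n/u_T}\gg Hb(n).$$
The detour is strictly preferred to the target. This proves (N), and Lemma 3 concludes. ∎
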